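\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Cp{\mathbb{C}_+}
\def\cCp{\overline{\mathbb{C}}_+}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{How much delay can anticipation compensate?\\ The cost of memory in the linear consensus model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the first-order consensus model with delay $\tau$ and constant, positive, normalized
communication weights. In place of Taylor extrapolation, the agents use a common linear anticipation
rule, which acts on a finite window of past opinions and their rates of change and is exact for
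constant opinions. We ask how long the window must be for the rule to give consensus on every network of $N$ agents.
For transmission-type delay, a rule with anticipation level $\lambda\ge0$ that works for all $N$ exists
if and only if $\lambda\tau\le1$. For $\lambda=1$ and $\tau>1$ each large $N$ can still be handled,
but the least memory is $\tau^{N/4}$, up to a factor polynomial in $N$.
For reaction-type delay, a rule with memory $(n-1)\tau$, $n=1,2,\dots$, that works for all $N$ exists if and only if
$\tau\le\frac{\pi}{2n+2}\cot\frac{\pi}{2n+2}$. For $\tau>1$ the least memory is $\tau^{N/2}$, again up to a polynomial factor.
With symmetric weights the growth in $N$ disappears: memory $2\tau$ suffices for transmission delay with $\lambda=1$,
and for reaction delay with unrestricted level the least memory is asymptotic to $\tau^2$ as $\tau\to\infty$.
The proofs use conformal mapping, Fourier duality and the geometry of spectra of stochastic matrices.
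\end{abstract}
\vspace{2mm}

\textbf{2020 MR Subject Classification}: 34K40, 34K20, 93D50, 30C80, 42A05.
\vspace{2mm}

\section{Introduction}\label{sec:Intro}

This paper concerns a group of $N\ge3$ agents with opinions $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$,
who try to agree while acting on information that is $\tau>0$ time units old.
Haskovec \cite{Has} proposed a model in which the agents make up for the lag by anticipation:
they replace the unknown value $x_j(t)$ by
\begin{equation}\label{Taylor}
   \xi_j(t)=x_j(t-\tau)+\lambda\tau\,\dot x_j(t-\tau),
\end{equation}
where $\lambda\ge0$ is the level of anticipation.
The consensus results of \cite{Has} require $\tau$ to be bounded once $\lambda>0$ is fixed.
But \eqref{Taylor} is a crude forecast, since it uses only the latest observation.
We ask whether agents who remember more can compensate longer delays, and how much they must remember.

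An \emph{anticipation rule with memory} $M\in[0,\infty)$ is a finite signed measure $\nu$ on $[0,M]$. It produces the forecast
\begin{equation}\label{rule}
   \xi_j(t):=x_j(t-\tau)+\int_{[0,M]}\dot x_j(t-\tau-r)\,\d\nu(r).
\end{equation}
Its \emph{level} is $\lambda:=\nu([0,M])/\tau$. Every rule is exact for constant opinions,
and the rules of level $1$ are those that are exact for uniformly moving opinions.
Formula \eqref{Taylor} is the case $\nu=\lambda\tau\delta_0$.
More generally, every forecast $\sum_k a_kx_j(t-r_k)+\sum_k b_k\dot x_j(t-r_k)$ with $\sum_ka_k=1$ and
$r_k\in[\tau,\tau+M]$ can be written in the form \eqref{rule}.
Thus secant, polynomial and least-squares extrapolation are all included.
As in \cite{Has}, the delay can enter in two ways.

\begin{itemize}
\item \textbf{Transmission-type delay.} Each agent knows its own present opinion and forecasts the others,
\begin{equation}\label{eq:prop}
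   \dot x_i(t)=\sum_{j\ne i}\psi_{ij}\bigl(\xi_j(t)-x_i(t)\bigr),\qquad i\in[N].
\end{equation}
\item \textbf{Reaction-type delay.} Each agent has to forecast its own opinion as well,
\begin{equation}\label{eq:react}
   \dot x_i(t)=\sum_{j\ne i}\psi_{ij}\bigl(\xi_j(t)-\xi_i(t)\bigr),\qquad i\in[N].
\end{equation}
\end{itemize}
The weights $\psi_{ij}$ are constant and positive, with row sums equal to one in \eqref{eq:prop} and at most one in \eqref{eq:react}.
The initial data belong to $C^1([-\tau-M,0])$.
The agents do not know the weights, so the rule has to work for all of them.

For the rule \eqref{Taylor}, consensus in \eqref{eq:prop} is obtained in \cite{Has} when $\lambda\tau\le1$,
assuming that one pair of agents eventually realizes the diameter of the group.
Consensus in \eqref{eq:react} is obtained there for symmetric weights when $(1+\lambda)\tau<1/2$,
and simulations with two agents indicate that no level works beyond $\tau\approx0.9$.
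For models without anticipation we refer to \cite{OSM, Has2} and to the recent work \cite{CHP}, which combines both types of delay.
Delay margins are known for several protocols of a fixed form, such as proportional-derivative feedback \cite{Ma}
and two-point extrapolation \cite{IA}. Memory has also been used to accelerate consensus in the absence of delay \cite{OCR, Sarlette}.
General dynamic protocols with delay are studied in \cite{QQC, Wang}, where the limits on the delay come from the agents' own dynamics.
Those works let the designer choose the gain, and single integrators then tolerate any delay.
In \eqref{eq:prop} and \eqref{eq:react} the static gain is fixed, and only the forecast may be chosen.

The closest result in spirit is due to Dmitrishin, Khamitova, Korenovskyi and Stokolos \cite{DKKS}.
For scalar maps, they show that feedback built from $n$ past values can stabilize all fixed points with
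negative multipliers of modulus below $\cot^2\frac{\pi}{2n+2}$, and that this constant is optimal.
Their problem involves neither a network nor an imposed lag.
We are not aware of earlier results that determine the memory needed to compensate a delay on all networks of a given size.

We show that on directed networks there is a barrier which no rule can pass for all $N$.
It is $\lambda\tau\le1$ for \eqref{eq:prop}, so the condition of \cite{Has} is optimal among all rules \eqref{rule}.
For \eqref{eq:react} it is $\tau<1$, and we find the exact delay margin for every memory that is an integer multiple of $\tau$.
Our main result describes what happens past these barriers, namely for $1<\lambda\tau<1+\tau$ and for $\tau>1$, respectively.
There, a group of any given large size can still be brought to consensus,
but the memory must grow exponentially with $N$, and we determine the exponential rate.
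For symmetric weights, in contrast, these parameters can be handled with a memory independent of $N$.

Several of our tools are classical. Mapping a set of forbidden gains conformally and applying the Schwarz lemma
is the method of Khargonekar and Tannenbaum \cite{KT}. Trading a small phase shift over a wide frequency band
for a change of gain goes back to Bode \cite{Bode}. The study of stochastic spectra through invariant polygons is due to
Dmitriev and Dynkin \cite{DD}, and Fej\'er's extremal polynomial, which enters our optimal rule, also underlies \cite{DKKS}.

Section \ref{sec:main} states the assumptions and the results.
Section \ref{sec:scalar} reduces both systems to a scalar problem and proves the estimates they share.
Sections \ref{sec:prop} and \ref{sec:react} complete the proofs for transmission and reaction delay, respectively.

\section{Assumptions and main results}\label{sec:main}

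We call the weights \emph{admissible} if $\psi_{ij}>0$ for all $i\ne j$ and, for all $i\in[N]$,
\[
   \sum_{j\ne i}\psi_{ij}=1\quad\mbox{in the case of \eqref{eq:prop}},\qquad\qquad
   \sum_{j\ne i}\psi_{ij}\le1\quad\mbox{in the case of \eqref{eq:react}}.
\]
These are the normalizations used in \cite{Has}.
Setting $\psi_{ii}:=1-\sum_{j\ne i}\psi_{ij}$ makes $P:=(\psi_{ij})$ a stochastic matrix, with zero diagonal in the first case.
The method of steps gives a unique locally Lipschitz solution, which satisfies the equations almost everywhere.
The solution and its derivative grow at most exponentially.

A rule is \emph{$N$-reliable} if
\[
   d_x(t):=\max_{i,j\in[N]}|x_i(t)-x_j(t)|\to0\qquad\mbox{as }t\to\infty
\]
for all admissible weights on $N$ agents and all initial data. It is \emph{universal} if it is $N$-reliable for every $N\ge3$.
We add the words \emph{for symmetric weights} if only matrices with $\psi_{ij}=\psi_{ji}$ are considered.
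Finally, $M_N(\lambda,\tau)$ denotes the infimum of the memories of all $N$-reliable rules of level $\lambda$.

\subsection{Transmission-type delay}

\begin{theorem}\label{thm:prop}
Consider the system \eqref{eq:prop} with fixed $\tau>0$ and $\lambda\ge0$.
\begin{enumerate}[(a)]
\item A universal rule of level $\lambda$ exists if and only if $\lambda\tau\le1$. In that case \eqref{Taylor} is universal.
\item If $1<\lambda\tau<1+\tau$, then for all sufficiently large $N$,
\[
   N^{-3}\rho^{N/4}\le M_N(\lambda,\tau)\le N^{30}\rho^{N/4},\qquad\mbox{where }\rho:=\frac{\tau}{1+\tau-\lambda\tau}>1.
\]
\item If $\lambda\tau\ge1+\tau$ and $N\ge6$, then no rule of level $\lambda$ is $N$-reliable.
\item A rule of level $\lambda$ that is universal for symmetric weights exists if and only if $\lambda\tau\le1+\tau$.
In that case memory $2\tau$ suffices.
\end{enumerate}
\end{theorem}

We have not tried to optimize the powers of $N$.
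For $\lambda=1$ the theorem says that no memory is needed when $\tau\le1$,
while $M_N(1,\tau)^{1/N}\to\tau^{1/4}$ when $\tau>1$.
The barrier has a simple interpretation. A slow trend passes from an agent to its listener with the lag
$1+\tau-\lambda\tau$, which is the relaxation time plus the delay minus the forecast horizon.
No information, however, can pass in less than $\tau$. The number $\rho$ is the ratio of these two times.

\subsection{Reaction-type delay}

For integers $n\ge1$ we put
\[
   \tau_n:=\frac{\pi}{2n+2}\cot\frac{\pi}{2n+2}.
\]
This sequence increases strictly to $1$. It begins with $\tau_1=\pi/4$, $\tau_2\approx0.907$, $\tau_3\approx0.948$.

\begin{theorem}\label{thm:react}
Consider the system \eqref{eq:react} with $\tau>0$.
\begin{enumerate}[(a)]
\item A universal rule with memory $(n-1)\tau$ exists if and only if $\tau\le\tau_n$.
Consequently, a universal rule exists if and only if $\tau<1$.
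\item If $\tau>1$ and $\lambda\ge0$ are fixed, then for all sufficiently large $N$,
\[
   N^{-3}\tau^{N/2}\le M_N(\lambda,\tau)\le N^{30}\tau^{N/2}.
\]
The lower bound remains valid if the level is any real number, possibly depending on $N$.
\item For every $\tau$ there is a rule, of some real level, that is universal for symmetric weights.
The infimum of the memories of such rules is $(1+o(1))\,\tau^2$ as $\tau\to\infty$.
\end{enumerate}
\end{theorem}

The optimal rule in (a) is explicit, and it uses $x_j$ and $\dot x_j$ only at the times $t-\tau,\dots,t-n\tau$.
For $n=2$ it reads
\[
   \xi_j(t)=\frac23x_j(t-\tau)+\frac13x_j(t-2\tau)
   +\Bigl(\frac3{\pi^2}+\frac2{\sqrt3\,\pi}\Bigr)\tau\dot x_j(t-\tau)
   +\Bigl(\frac3{\pi^2}-\frac1{\sqrt3\,\pi}\Bigr)\tau\dot x_j(t-2\tau).
\]
In (c) negative levels are allowed, so the rule may smooth the past instead of extrapolating it.

\section{The scalar problem}\label{sec:scalar}

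Let $\Cp:=\{\Re s>0\}$. For a rule $\nu$ we define the entire functions
\[
   \widehat\nu(s):=\int e^{-sr}\,\d\nu(r),\qquad K(s):=1+s\widehat\nu(s).
\]
The following notation lets us treat both systems together.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
   &\mbox{transmission delay}&\mbox{reaction delay}\\ \hline
   \Delta_\mu(s)&1+s-\mu K(s)e^{-s\tau}&s+(1-\mu)K(s)e^{-s\tau}\\
   \Lambda(s)&(1+s)e^{s\tau}/K(s)&1+se^{s\tau}/K(s)\\
   p&1+\tau-\lambda\tau&1\\
   m&\lfloor N/2\rfloor&N
\end{array}
\]
In both cases $\Lambda$ is meromorphic and nonconstant, and $\Lambda(s)=1+ps+O(s^2)$ at the origin.
For $s\in\cCp$ we have $\Delta_\mu(s)=0$ if and only if $\Lambda(s)=\mu$.

\subsection{Characteristic roots}

If $P$ is admissible, then $P^2$ has positive entries. Hence $1$ is a simple eigenvalue of $P$
and the other eigenvalues, which we call \emph{nontrivial}, satisfy $|\mu|<1$.

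\begin{lemma}\label{lem:roots}
Let $P$ be admissible.
\begin{enumerate}[(i)]
\item If $\Delta_\mu$ has a zero in $\cCp$ for some nontrivial eigenvalue $\mu$, then some solution does not reach consensus.
\item If $\inf_{s\in\cCp}|\Delta_\mu(s)|/(1+|s|)>0$ for every nontrivial eigenvalue $\mu$,
then $d_x(t)\to0$ exponentially for all solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $d=1$. For (i), let $s$ be the zero and $Pv=\mu v$, $v\ne0$.
Then $v$ is not constant and $e^{st}v$ is a complex solution. Its real or its imaginary part fails to reach consensus.

For (ii), let $y$ be the image of $(x_1,\dots,x_N)$ in the quotient of $\R^N$ by the constant vectors.
Let $\Delta(s)$ be the matrix obtained from $\Delta_\mu(s)$ on replacing $\mu$ by the map that $P$ induces on the quotient.
The function $\Delta(s)/(2+s)$ and its derivative are bounded for $\Re s\ge-1$.
Its determinant is bounded away from zero on $\cCp$, and therefore on $\Re s\ge-\eps$ for some $\eps\in(0,1)$.
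So $(2+s)\Delta(s)^{-1}$ is bounded there.

Put $w:=\chi y$, where $\chi$ is smooth, vanishes for $t\le0$ and equals $1$ for $t\ge1$.
Then $w$ solves the quotient system on $\R$ with a bounded, compactly supported forcing term $f$.
Thus $\widehat w=\Delta^{-1}\widehat f$ for large $\Re s$, and $(2+s)\widehat w$ extends to a function in the Hardy space
$H^2(\{\Re s>-\eps\})$. By the Paley--Wiener theorem, $e^{\eps t}w$ and its derivative are square integrable.
Hence $e^{\eps t}w$ is bounded.
\end{proof}

Let $\Pi_m$ denote the convex hull of the $m$-th roots of unity.

\begin{lemma}\label{lem:polygon}
If the rule is $N$-reliable and $m\ge3$, then $\Lambda(s)\notin\Pi_m$ for all $s\in\Cp$.
\end{lemma}

\begin{proof}
Each $\mu\in\Pi_m$ is an eigenvalue of a stochastic circulant matrix $Z$ of order $m$.
For reaction delay we put $P_0:=Z$. For transmission delay we put
$P_0:=\left(\begin{smallmatrix}0&Z\\Z&0\end{smallmatrix}\right)$ and, if $N$ is odd,
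add one agent who listens only to agent $1$.
Then $\mu$ is an eigenvalue of $P_0$, and $P_0$ is a limit of admissible matrices.
So $\Pi_m$ lies in the closure of the set of nontrivial eigenvalues of admissible matrices.
By Lemma \ref{lem:roots}(i), that set is disjoint from the open set $\Lambda(\Cp)$.
\end{proof}

\subsection{A lower bound on the memory}

We shall use the following consequence of the Phragm\'en--Lindel\"of principle.
If $T$ maps $\Cp$ holomorphically into the unit disc and $e^{s\tau}T(s)$ is bounded for large $\Re s$, then
\begin{equation}\label{Schwarz}
   |T(s)|\le e^{-\tau\Re s}\qquad\mbox{for all }s\in\Cp.
\end{equation}
Indeed, $e^{s\tau}T(s)$ is then bounded on $\Cp$, and its modulus has upper limit at most $1$ at the imaginary axis.

For $m\ge3$ let $F$ be the conformal map of the unit disc onto the exterior of $\Pi_m$ with $F(0)=\infty$ and $F(1)=1$.
It maps $(0,1)$ onto $(1,\infty)$, and the Schwarz--Christoffel formula gives
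\[
   F'(w)=-c_mw^{-2}(1-w^m)^{2/m},
\]
where $c_m\le1$ is the capacity of $\Pi_m$. The polygon contains the disc of radius $\cos(\pi/m)\ge1/2$ about the origin.
So the Schwarz lemma gives $|F(w)|\ge\cos(\pi/m)/|w|$. It follows that $c_m\ge\cos(\pi/m)$ and $|(1/F)'|\le8$, whence
\begin{equation}\label{F:upper}
   |1-1/F(w)|\le8|1-w|.
\end{equation}
In the other direction, let $|w|=e^{-u}$. The shortest segment from $F(w)$ to $\Pi_m$ is the image of a curve
joining $w$ to the unit circle. Since $|F'(\zeta)|\ge|F'(|\zeta|)|$, we obtain
\begin{equation}\label{F:lower}
   |F(w)-1|\ge c_m\int_0^ue^v(1-e^{-mv})^{2/m}\,\d v\ge c_m\int_0^uv^{2/m}\,\d v\ge u\,(u/8)^{2/m}.
\end{equation}
The last step uses $\bigl((1+2/m)/\cos(\pi/m)\bigr)^{m/2}\le2^{3/2}e<8$.

\begin{lemma}\label{lem:key}
Let the rule be $N$-reliable and $m\ge3$. Then $T:=F^{-1}\circ\Lambda$ satisfies \eqref{Schwarz}, and
\begin{equation}\label{key}
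   |\Lambda(s)-1|\ge\tau\sigma\,(\tau\sigma/8)^{2/m}\qquad\mbox{whenever }\Re s=\sigma>0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:polygon}, $T$ maps $\Cp$ holomorphically into the unit disc.
Since $|K(s)|\le1+\|\nu\||s|$ on $\Cp$, the function $e^{s\tau}/\Lambda(s)$ is bounded for large $\Re s$.
So is $e^{s\tau}T(s)$, because $wF(w)$ is bounded. This gives \eqref{Schwarz}, and \eqref{key} follows from \eqref{F:lower}.
\end{proof}

If $p<\tau$, then \eqref{key} allows the approximation $\Lambda(\sigma)\approx1+p\sigma$ only for exponentially small $\sigma$.
We now show that a short memory would force this approximation on a longer interval.

\begin{lemma}\label{lem:lower}
Fix $\tau$ and $p$ with $0<p<\tau$, and let $\rho:=\tau/p$. For all sufficiently large $N$,
every $N$-reliable rule with this value of $p$ has memory $M>m^{-2}\rho^{m/2}-\tau$.
\end{lemma}

\begin{proof}
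Put $R:=m^{-2}\rho^{m/2}$ and suppose that $\tau+M\le R$. Note that $R\to\infty$ with $N$, while $R^{2/m}\le\rho$.
The constants $C$ below depend only on $\tau$ and $p$. Define the entire function
\[
   E(s):=\begin{cases}
   \dfrac{1+s-K(s)e^{-s\tau}}{s}=\dfrac{1+s}{s}\Bigl(1-\dfrac1{\Lambda(s)}\Bigr)&\mbox{for transmission delay},\\[3mm]
   K(s)e^{-s\tau}=\dfrac{s}{\Lambda(s)-1}&\mbox{for reaction delay}.
   \end{cases}
\]
In both cases $E(0)=p$. Assume that, for some $B$,
\begin{equation}\label{line}
   |E(s)|\le BR|s|\qquad\mbox{on the line }\Re s=1/R.
\end{equation}
Since $\tau+M\le R$, the function $E(s)e^{Rs}/(2-Rs)$ is bounded on $\Re s\le1/R$.
On the boundary line $|2-Rs|=R|s|$, so the Phragm\'en--Lindel\"of principle bounds this function by $eB$.
Hence $|E|\le3e^2B$ on the disc $|s|\le1/R$, and the Schwarz lemma yields
\begin{equation}\label{disc}
   |E(s)-p|\le6e^2BR|s|\qquad\mbox{for }|s|\le1/R.
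\end{equation}

We claim that \eqref{line} holds with $B=C$. For reaction delay this follows at once from \eqref{key} and $R^{2/m}\le\rho$.

For transmission delay, Lemma \ref{lem:polygon} gives $|\Lambda|\ge1/2$, so that $|E(s)|\le3(1+1/|s|)$ on $\Cp$.
Thus \eqref{line} holds with $B=6R$. Applying \eqref{disc} at $s_0:=R^{-2}$, we get $|E(s_0)|\le C$,
and so $|\Lambda(s_0)-1|\le Cs_0$ for large $N$.
The number $\Lambda(s_0)$ is real and lies outside $\Pi_m$, so it exceeds $1$.
Therefore $t_0:=T(s_0)=e^{-u}$ with $u\ge\tau s_0$. By \eqref{F:lower},
\[
   u\le Cs_0\,(\tau s_0/8)^{-2/m}\le Cs_0.
\]
For $\Re s=1/R$ the Schwarz--Pick lemma now gives
\[
   |1-t_0T(s)|^2\le(1-t_0^2)\bigl(1-|T(s)|^2\bigr)\frac{|s+s_0|^2}{4s_0\Re s}\le CR|s|^2\,|1-T(s)|.
\]
Since $|1-T|\le2|1-t_0T|$, it follows that $|1-T(s)|\le CR|s|^2$.
By \eqref{F:upper} we obtain $|E(s)|\le CR|s|$ on the part of the line where $|s|\le1$.
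On the rest of the line $|E|\le6$. The claim is proved.

Finally, take $\sigma:=1/(mR)$. By \eqref{disc} we have $|E(\sigma)-p|\le C/m$,
and in both cases this gives $|\Lambda(\sigma)-1|\le p\sigma(1+C/m)$. Comparison with \eqref{key} shows that
\[
   \frac{m\tau}{8}=\rho^{m/2}\,\frac{\tau\sigma}{8}\le(1+C/m)^{m/2}\le e^{C/2},
\]
which is false for large $N$.
\end{proof}

\subsection{Slow modes and slow filters}

To match Lemma \ref{lem:lower} we need to know that, near $1$, the eigenvalues of admissible matrices
lie in a sector hardly wider than the corner of $\Pi_m$.
For reaction delay this is contained in \cite{DD}.
For transmission delay we must show that the zero diagonal halves the effective number of agents.
One argument covers both cases.

\begin{lemma}\label{lem:sector}
There is an absolute constant $C_0>0$ such that, for large $N$, every nontrivial eigenvalue $\mu$
of an admissible matrix with $|1-\mu|\le N^{-4}$ satisfies
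\[
   |\arg(1-\mu)|\le\frac\pi2-\gamma_m,\qquad\mbox{where }\gamma_m:=\frac\pi m-\frac{C_0}{m^2}.
\]
\end{lemma}

\begin{proof}
Put $z:=1-\mu$. After conjugation we may assume $\arg z=\gamma-\pi/2$ with $0<\gamma<\pi/m$,
as otherwise there is nothing to prove. Let $Pv=\mu v$ with $\max_j|v_j|=1$.
The average of the $v_j$ with respect to the positive stationary vector of $P$ is zero.
Since $\mu$ is not real, the $v_j$ do not all lie on a line through the origin. Hence
\[
   h(\theta):=\max_j\Re(e^{-\ii\theta}v_j)>0\qquad\mbox{for all }\theta\in\R/2\pi\mathbb{Z}.
\]
Let $j(\theta)$ be the least maximizing index and $\phi(\theta):=\arg(e^{-\ii\theta}v_{j(\theta)})\in(-\pi/2,\pi/2)$.
Outside a finite set we have $(\log h)'=\tan\phi$, so $\int_0^{2\pi}\tan\phi\,\d\theta=0$.
The eigenvalue equation reads
\begin{equation}\label{eigen}
   zv_j=\sum_{k\ne j}\psi_{jk}(v_j-v_k).
\end{equation}
For $j=j(\theta)$ it gives $\Re(ze^{-\ii\theta}v_j)\ge0$, that is, $\phi\ge-\gamma$.
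In particular $h\ge e^{-2\pi\tan\gamma}\ge1/2$ for large $N$, so $|v_{j(\theta)}|\ge1/2$.

For $u\ge0$ let $S_u:=\{\theta:\phi(\theta)+\gamma\le u\}$. We claim that
\begin{equation}\label{level}
   |S_u|\le mu+C/m
\end{equation}
with an absolute constant $C$. Each $\theta\in S_u$ lies in the arc $[\arg v_j+\gamma-u,\arg v_j+\gamma]$ with $j=j(\theta)$.
So $|S_u|\le Nu$, which proves \eqref{level} for reaction delay.

For transmission delay, let $\ell_j$ be the length of the arc on which $j(\theta)=j$, and call $j$ \emph{wide} if $\ell_j\ge N^{-2}$.
The other arcs have total length at most $1/N$. If $j$ is wide and $\theta$ is the midpoint of its arc, then
\[
   \Re\bigl(e^{-\ii\theta}(v_j-v_k)\bigr)\ge|v_j-v_k|\sin(\ell_j/2)\qquad\mbox{for all }k,
\]
because the left-hand side stays nonnegative as $\theta$ runs through the arc.
Since $\sum_{k\ne j}\psi_{jk}=1$, equation \eqref{eigen} provides $k\ne j$ with
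$|v_j-v_k|\le|z|/\sin(\ell_j/2)\le\pi N^{-2}$.
Choose a maximal family of disjoint pairs of indices $\{j,k\}$ with $|v_j-v_k|\le\pi N^{-2}$. It contains at most $m$ pairs.
By maximality, for each wide $j$ the point $v_j$ is within $2\pi N^{-2}$ of both points of some pair.
As $|v_j|\ge1/2$, the arguments of these points $v_j$ are covered by $m$ arcs of length $CN^{-2}$.
Hence $|S_u|\le m(u+CN^{-2})+1/N$, and \eqref{level} follows.

Using $\tan\phi+\tan\gamma\ge\phi+\gamma\ge0$, we conclude that
\[
   2\pi\tan\gamma\ge\int_0^{2\pi}(\phi+\gamma)\,\d\theta=\int_0^\infty(2\pi-|S_u|)\,\d u\ge\frac{(2\pi-C/m)^2}{2m}.
\]
This implies $\gamma\ge\pi/m-C_0/m^2$.
\end{proof}

The next lemma uses the angle $\gamma_m$ to change the gain at very low frequencies by a prescribed factor.

\begin{lemma}\label{lem:filter}
Let $q$ belong to a fixed compact subset of $(0,\infty)\setminus\{1\}$, and put $\bar q:=\max\{q,1/q\}$.
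For large $m$ there are $L\in[m,m^{21}\bar q^{\,m/2}]$ and a real function $k\in L^1(0,L)$ such that
$\kappa:=1+\widehat k$ satisfies $\kappa(0)=q$ and, on $\cCp$,
\[
   \frac1{2\bar q}\le|\kappa(s)|\le2\bar q,\qquad|\arg\kappa(s)|\le\gamma_m-2m^{-2},\qquad|s|\,|\kappa(s)-1|\le m^{-20}.
\]
\end{lemma}

\begin{proof}
Let $\beta$ have the sign of $\log q$ and modulus $\frac2\pi(\gamma_m-3m^{-2})$, so that $1/|\beta|=m/2+O(1)$.
Put $b:=m^{-20}$ and $a:=b\,\bar q^{\,-1/|\beta|}$. Cauchy's formula around the cut $[-b,-a]$ gives
\[
   \kappa_\infty(s):=\Bigl(\frac{s+b}{s+a}\Bigr)^\beta=1+\widehat{k_\infty}(s),\qquad
   k_\infty(t):=\frac{\sin\pi\beta}{\pi}\int_a^b\Bigl(\frac{b-r}{r-a}\Bigr)^\beta e^{-rt}\,\d r.
\]
We have $\kappa_\infty(0)=q$. On $\cCp$ the modulus of $\kappa_\infty$ lies between $1$ and $q$,
and $|\arg\kappa_\infty|\le\pi|\beta|/2=\gamma_m-3m^{-2}$.
The function $k_\infty$ has constant sign, $e^{at}|k_\infty(t)|$ decreases, and $k_\infty(0)=\beta(b-a)$.

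Take $L:=3a^{-1}\log m$, which lies in the stated interval.
The part of $\int|k_\infty|$ coming from $(L,\infty)$ is a fraction at most $e^{-aL}=m^{-3}$ of the whole.
Let $k$ be the restriction of $k_\infty$ to $[0,L]$, multiplied by the factor $1+O(m^{-3})$ that restores its integral.
Then $\kappa(0)=q$ and $\kappa-\kappa_\infty=O(m^{-3})$ on $\cCp$, which gives the first two bounds.
Since $|k|$ decreases, integration by parts gives $|s\widehat k(s)|\le2|k(0)|\le m^{-20}$.
\end{proof}

We shall apply the two lemmas as follows. Suppose that a rule satisfies
\begin{equation}\label{low}
   \Lambda(s)-1=c\,s\,\kappa(s)^{\pm1}\bigl(1+O(m^{-4})\bigr)\qquad\mbox{for }s\in\cCp,\ |s|\le m^{-5},
\end{equation}
with one of the two signs and with $c>0$ bounded independently of $N$.
For large $N$ and $s\ne0$ in this half-disc we then have $|\Lambda(s)-1|\le N^{-4}$ and $|\arg(\Lambda(s)-1)|<\pi/2+\gamma_m$.
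By Lemma \ref{lem:sector}, $\Lambda(s)$ is not a nontrivial eigenvalue of an admissible matrix. Neither is $\Lambda(0)=1$.
So under \eqref{low} the condition of Lemma \ref{lem:roots}(ii) needs to be checked only for $|s|\ge m^{-5}$.

\section{Compensation of transmission delay - proof of Theorem \ref{thm:prop}}\label{sec:prop}

Past the barrier, we combine a Taylor rule of slightly subcritical level with a long average of past velocities.

\begin{lemma}\label{lem:upperT}
Let $1<\lambda\tau<1+\tau$ and $\rho=\tau/p$. For large $N$ there is an $N$-reliable rule for \eqref{eq:prop}
of level $\lambda$ and memory at most $m^{22}\rho^{m/2}$.
\end{lemma}

\begin{proof}
Put $c_0:=1-1/m$ and $p_0:=1+\tau-c_0=\tau+1/m$. Apply Lemma \ref{lem:filter} with $q:=p/p_0<1/\rho$ and define
\[
   \nu:=c_0\delta_0-p_0k(r)\,\d r,\qquad\mbox{so that}\qquad1+\tau-\widehat\nu(s)=p_0\kappa(s).
\]
At $s=0$ this gives $\widehat\nu(0)=1+\tau-p=\lambda\tau$, so the level is $\lambda$.
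The memory is $L$, which satisfies the stated bound because $\bar q=\rho(1+O(1/m))$.

For $s\in\cCp$ with $|s|\le m^{-5}$ we have
\[
   \Lambda(s)-1=\frac{(1+s)e^{s\tau}-1-s\widehat\nu(s)}{1+s\widehat\nu(s)}=p_0s\,\kappa(s)\bigl(1+O(|s|)\bigr),
\]
so \eqref{low} holds. For $s\in\cCp$ with $|s|\ge m^{-5}$ we have $|K(s)|\le|1+c_0s|+p_0m^{-20}$, while
\[
   |1+s|-|1+c_0s|\ge\frac{(1-c_0^2)|s|^2}{2(1+|s|)}\ge\frac{m^{-11}}4.
\]
Therefore $|K(s)|\le|1+s|$ and $|\Delta_\mu(s)|\ge(1-|\mu|)|1+s|$ in this region. Lemma \ref{lem:roots}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
Part (b) follows from Lemmas \ref{lem:lower} and \ref{lem:upperT}, since $m=\lfloor N/2\rfloor$.

In part (c) we have $p\le0$ and $m\ge3$. If $p<0$, then $\Lambda(\sigma)\in(0,1)\subset\Pi_m$ for small $\sigma>0$.
If $p=0$, then $\Lambda(s)-1\sim cs^l$ at the origin, with $c\ne0$ and $l\ge2$.
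As $s$ runs through $\Cp$, the number $cs^l$ takes every direction with at most one exception.
So $\Lambda$ again takes values in $\Pi_m$. In both cases Lemma \ref{lem:polygon} shows that the rule is not $N$-reliable.

For (a), consider a universal rule. Letting $N\to\infty$ in \eqref{key} gives $|\Lambda(\sigma)-1|\ge\tau\sigma$
for all $\sigma>0$, hence $|p|\ge\tau$. By (c) we have $p>0$. Thus $p\ge\tau$, which is $\lambda\tau\le1$.
Conversely, if $0\le\lambda\tau\le1$, then the rule \eqref{Taylor} satisfies $|K(s)|=|1+\lambda\tau s|\le|1+s|$ on $\cCp$.
So $|\Delta_\mu(s)|\ge(1-|\mu|)|1+s|$, and Lemma \ref{lem:roots}(ii) applies.

For (d), first let $\lambda\tau>1+\tau$. As above, $\Lambda(\sigma)\in(0,1)$ for small $\sigma>0$.
Take $N=4$, $\psi_{12}=\psi_{21}=\psi_{34}=\psi_{43}=1-2\eps$, and all other off-diagonal weights equal to $\eps$.
This matrix has the eigenvalue $1-4\eps$, which equals $\Lambda(\sigma)$ for a suitable $\eps\in(0,1/4)$. So consensus fails.

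In view of (a), it remains to treat $1<\lambda\tau\le1+\tau$. Put $b:=(\lambda\tau-1)/(2\tau)\in(0,1/2]$ and
\[
   \nu:=(1+b)\delta_0-b\,\delta_{2\tau}+b\,\mathbf 1_{[0,2\tau]}\,\d r.
\]
This rule has level $\lambda$ and $K(s)=(1+s)(1+b-be^{-2s\tau})$. Hence
\[
   \Delta_\mu(s)=(1+s)\bigl(1-\mu g(e^{-s\tau})\bigr),\qquad g(w):=(1+b)w-bw^3.
\]
We have $\Im g(w)=\bigl(1+b-3b|w|^2+4b(\Im w)^2\bigr)\Im w$, so in the closed unit disc $g(w)$ is real only for real $w$.
Moreover, $g$ increases from $-1$ to $1$ on $[-1,1]$.
For symmetric weights the nontrivial eigenvalues lie in $(-1,1)$, so $1-\mu g$ has no zero in the closed disc.
Lemma \ref{lem:roots}(ii) completes the proof.
\end{proof}

\section{Compensation of reaction delay - proof of Theorem \ref{thm:react}}\label{sec:react}

In this section we describe a rule by the function
\[
   G(s):=\frac{K(s)e^{-s\tau}}{s}=\frac{e^{-s\tau}}s+e^{-s\tau}\widehat\nu(s).
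\]
The functions that arise from rules with memory $M$ are exactly the Laplace transforms of locally finite signed measures
on $[\tau,\infty)$ that have density $1$ on $(\tau+M,\infty)$.
If such a density is only known to be constant, its value is the residue of the transform at $0$.
We have $\Lambda=1+1/G$ and
\begin{equation}\label{DeltaG}
   \Delta_\mu(s)=(1-\mu)\,s\,\Bigl(\frac1{1-\mu}+G(s)\Bigr),\qquad\mbox{where }\Re\frac1{1-\mu}>\frac12\ \mbox{ for }|\mu|<1.
\end{equation}
So $|\Delta_\mu(s)|\ge c_\mu|s|$ with $c_\mu>0$ wherever $\Re G(s)\ge-1/2$. Note also that $\Delta_\mu(0)=1-\mu\ne0$.

In the next two lemmas $\alpha:=\pi/(n+1)$, so that $\tau_n=\frac\alpha2\cot\frac\alpha2$.

\begin{lemma}\label{lem:dual}
If a rule with memory $(n-1)\tau$ is universal, then $\tau\le\tau_n$.
\end{lemma}

\begin{proof}
The polygons $\Pi_m$ cover the open unit disc. So Lemma \ref{lem:polygon} gives $|\Lambda|\ge1$ on $\Cp$,
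that is, $\Re G\ge-1/2$. By continuity,
\[
   S(\omega):=1+2\Re G(\ii\omega)=1-2\int_0^\tau\cos(\omega t)\,\d t+2\int\cos\bigl(\omega(\tau+r)\bigr)\,\d\nu(r)\ge0
   \qquad\mbox{for }\omega>0.
\]
Let $f$ be the continuous even function with $f(t+n+1)=-f(t)$ that equals $\sin(\alpha(1-t))$ on $[0,1]$ and vanishes on $[1,n]$.
Its Fourier series is $\sum_ka_k\cos(k\alpha t)$, taken over odd $k\ge1$, with
$a_k=\frac4{n+1}\int_0^1f(t)\cos(k\alpha t)\,\d t$. Explicitly,
\[
   a_1=\frac{2\alpha\sin\alpha}\pi,\qquad a_k=\frac4\pi\,\frac{\cos\alpha-\cos k\alpha}{k^2-1}\quad\mbox{for }k\ge3.
\]
Since $2\pi$ is an even multiple of $\alpha$, every odd multiple of $\alpha$ is at distance at least $\alpha$ from $2\pi\mathbb Z$.
Thus the coefficients are nonnegative, and they are summable. As $f(1+r/\tau)=0$ for $r\in[0,(n-1)\tau]$, we obtain
\[
   0\le\sum_ka_kS(k\alpha/\tau)=f(0)-2\tau\int_0^1f(t)\,\d t=\sin\alpha-2\tau\,\frac{1-\cos\alpha}\alpha.
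\]
This is the inequality $\tau\le\tau_n$.
\end{proof}

\begin{lemma}\label{lem:extremal}
For each $n\ge1$ there is a signed measure $\eta_n$ on $[1,n]$, of total variation $O(n)$, such that
\[
   \Gamma_n(s):=\tau_n\frac{e^{-s}}s+\widehat{\eta_n}(s)\qquad\mbox{satisfies}\qquad
   \Re\Gamma_n\ge-\frac12\quad\mbox{on }\cCp\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
We multiply two nonnegative functions. The first is Fej\'er's polynomial
\[
   W(\theta):=\frac{\bigl|\sum_{k=1}^n\sin(k\alpha)e^{\ii k\theta}\bigr|^2}{\sum_{k=1}^n\sin^2(k\alpha)}=\sum_kw_ke^{\ii k\theta}.
\]
Here $w_0=1$, $w_{-k}=w_k\in[-1,1]$, and $w_k=0$ for $|k|\ge n$.
The identity $\sin((k-1)\alpha)+\sin((k+1)\alpha)=2\cos\alpha\sin(k\alpha)$ gives $w_1=\cos\alpha$.

For the second, define $\varphi$ on $[-1,1]$ by $\varphi(\cos\theta):=\frac{\sin\theta}\theta=\int_0^1\cos(t\theta)\,\d t$
for $\theta\in[0,\pi]$. Then $\varphi'(\cos\theta)=\int_0^1t\,\frac{\sin t\theta}{\sin\theta}\,\d t$.
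This increases with $\theta$, because $\theta\cot\theta$ decreases on $(0,\pi)$. So $\varphi$ is concave.
Let $A+By$ be its tangent line at $y=\cos\alpha$. Since $\alpha\le\pi/2$, we have $|A|,|B|\le1$.
For all real $\theta$ we have $\frac{\sin\theta}\theta\le\varphi(\cos\theta)$, as $\arccos(\cos\theta)\le|\theta|$. Hence
\[
   V(\theta):=A+B\cos\theta-\frac{\sin\theta}\theta\ge0,\qquad\mbox{and}\qquad A+B\cos\alpha=\frac{\sin\alpha}\alpha.
\]

The nonnegative function $\frac\alpha{\sin\alpha}WV$ is the Fourier transform of the even measure
\[
   \frac\alpha{\sin\alpha}\Bigl(\sum_kw_k\delta_k\Bigr)*
   \Bigl(A\delta_0+\frac B2(\delta_1+\delta_{-1})-\frac12\mathbf 1_{[-1,1]}\,\d t\Bigr),
\]
which is supported in $[-n,n]$ and has total variation $O(n)$.
On $(-1,1)$ it consists of the atom $\frac\alpha{\sin\alpha}(A+Bw_1)=1$ at the origin
and the constant density $-\frac\alpha{2\sin\alpha}(1+w_1)=-\tau_n$.
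Let $\eta_n$ be its restriction to $[1,n]$. Then
\[
   1+2\Re\Gamma_n(\ii\theta)=\frac\alpha{\sin\alpha}W(\theta)V(\theta)\ge0\qquad\mbox{for }\theta\ne0.
\]
The entire function $\Gamma_n(s)-\tau_n/s$ is bounded on $\cCp$, and its real part is at least $-1/2$ on the imaginary axis.
The same bound therefore holds on $\cCp$, where $\Re(\tau_n/s)\ge0$.
\end{proof}

\begin{lemma}\label{lem:upperR}
Let $\tau>1$ and $\lambda\ge0$. For large $N=m$ there is an $N$-reliable rule for \eqref{eq:react}
of level $\lambda$ and memory at most $m^{30}\tau^{m/2}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:filter} with $q:=\tau/\bigl((1-1/m)\tau_m\bigr)=\tau(1+O(1/m))$, and put
\[
   G_0(s):=(1-1/m)\,\Gamma_m(\tau s)\,\kappa(s).
\]
This is the transform of a measure on $[\tau,\infty)$ with constant density beyond $m\tau+L$, and its residue at $0$ is $1$.
So it comes from a rule $\nu_0$ with memory $(m-1)\tau+L$.
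The total mass of $\nu_0$ is the derivative of $se^{s\tau}G_0(s)$ at $0$.
It is $O(L)$, because $L\ge m$ and the function $k$ constructed above has constant sign, so that $|\kappa'(0)|\le|q-1|L$.

Let $\nu$ be $\nu_0$ plus the constant density on $[0,m^8L]$ that makes the total mass equal to $\lambda\tau$.
This rule has level $\lambda$ and its memory satisfies the stated bound.
The added density is $O(m^{-8})$, so $G-G_0=O(m^{-8}/|s|)$ on $\cCp\setminus\{0\}$.

For $s\in\cCp$ with $|s|\le m^{-5}$ we get $sG(s)=\kappa(s)/q+O(m^{-4})$. Since $\Lambda-1=1/G$, this gives \eqref{low}.
For $s\in\cCp$ with $|s|\ge m^{-5}$ we have $\Gamma_m(\tau s)=O(m^5)$ and $|\kappa(s)-1|\le m^{-15}$, whence
\[
   \Re G(s)\ge-\frac12+\frac1{2m}-O(m^{-3})\ge-\frac12.
\]
By \eqref{DeltaG}, Lemma \ref{lem:roots}(ii) applies.
\end{proof}

We turn to symmetric weights, for which $z:=1-\mu$ lies in $(0,2)$.

\begin{lemma}\label{lem:symupper}
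For $\tau\ge1$ there is a rule with memory $\tau^2+O(\tau^{3/2})$ that is universal for symmetric weights.
\end{lemma}

\begin{proof}
Let $n:=\lceil\sqrt\tau\,\rceil+1$ and $c:=1-1/n$. Let $g_n:=\tau_n\mathbf 1_{[1,\infty)}\,\d t+\eta_n$
be the measure with transform $\Gamma_n$, and for $\ell\ge1$ put
\[
   \Gamma_{n,\ell}(s):=\int(1-t/\ell)_+\,e^{-st}\,\d g_n(t).
\]
The function $(1-|t|/\ell)_+$ is the Fourier transform of a probability density.
So on $\Cp$ the entire function $\Gamma_{n,\ell}$ is an average of vertical translates of $\Gamma_n$,
and $\Re\Gamma_{n,\ell}\ge-1/2$ on $\cCp$. Therefore
\[
   Q_1(s):=1+2c\,\Gamma_n(\tau s),\qquad Q_2(s):=1+2c\,\Gamma_{n,\ell}(\tau s)
\]
have real parts at least $1/n$ on $\cCp\setminus\{0\}$.

The function $G:=(Q_1Q_2-1)/2$ is the transform of a measure on $[\tau,\infty)$ with constant density beyond $(n+\ell)\tau$.
Its residue at $0$ is $c\tau_nQ_2(0)/\tau$.
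The number $Q_2(0)=c\tau_n\ell+O(n)$ depends continuously on $\ell$ and equals $1$ for $\ell=1$.
Since $c\tau_n<\tau$, the residue equals $1$ for some
\[
   \ell=\frac\tau{(c\tau_n)^2}+O(n)=\tau+O(\sqrt\tau).
\]
For this $\ell$, the function $G$ comes from a rule with the stated memory. Finally, for $z\in(0,2)$ and $r:=2/z-1>0$,
\[
   |\Delta_\mu(s)|=\frac{z|s|}2\,|Q_2(s)|\,\Bigl|Q_1(s)+\frac r{Q_2(s)}\Bigr|\ge\frac{z|s|}{2n^2}
   \qquad\mbox{on }\cCp\setminus\{0\},
\]
and Lemma \ref{lem:roots}(ii) applies.
\end{proof}

The matching lower bound comes from counting zeros, as in the Hermite--Biehler theory of entire functions \cite{Levin}.
We use two standard facts \cite[Chapter II]{Garnett}. A holomorphic function with positive real part is outer.
A bounded outer function dominates in modulus every bounded holomorphic function with the same boundary modulus.

\begin{lemma}\label{lem:symlower}
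Let a rule with memory $M$ be $N$-reliable for symmetric weights, for some $N\ge3$. Then for all $\sigma,H>0$,
\begin{equation}\label{symlower}
   \tau+M+H\ge\frac4{\sigma^2}\tanh^2\Bigl(\frac{\tau\sigma}2\Bigr)\tanh\Bigl(\frac{H\sigma}2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $\psi_{12}=\psi_{21}=u$ and all other off-diagonal weights equal $\eps$, then $I-P$ has the eigenvalue $2u+(N-2)\eps$.
So every $z\in(0,2)$ occurs for some admissible symmetric weights.
By Lemma \ref{lem:roots}(i), $1+zG$ has no zero in $\cCp\setminus\{0\}$ for any such $z$.

Fix $z\in(0,2)$. It follows that $J:=1+zG$ omits $(-\infty,0]$ on $\cCp\setminus\{0\}$, so $\Re\sqrt J>0$ there.
Applying \eqref{Schwarz} to $(\sqrt J-1)/(\sqrt J+1)$ gives
\begin{equation}\label{J}
   0<J(\sigma)\le\coth^2(\tau\sigma/2).
\end{equation}
Let $D(s):=sJ(s)=\Delta_{1-z}(s)$. On $\Cp$ the function $D(s)/(1+s)$ is bounded,
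and it is outer as the product of $s/(1+s)$ and two factors $\sqrt J$.
The function $D(-s)e^{-(\tau+M)s}/(1+s)$ is bounded on $\Cp$ and has the same boundary modulus.
With $R:=\tau+M+H$ we thus have
\begin{equation}\label{HB}
   |D(-s)e^{-Rs/2}|\le e^{-H\Re s}\,|D(s)e^{Rs/2}|\qquad\mbox{on }\Cp.
\end{equation}

Consider the even entire function of exponential type
\[
   U(s):=\tfrac12\bigl(D(s)e^{Rs/2}+D(-s)e^{-Rs/2}\bigr),\qquad U(0)=z.
\]
By \eqref{HB}, all its zeros are purely imaginary. Denote them by $\pm\ii\omega_k$, with $0<\omega_1\le\omega_2\le\dots$.
For $\omega>0$,
\[
   U(\ii\omega)=|D(\ii\omega)|\cos\Bigl(\frac\pi2+\arg J(\ii\omega)+\frac{R\omega}2\Bigr),\qquad\arg J(\ii\omega)\in(-\pi,\pi).
\]
The phase is continuous, tends to $0$ as $\omega\downarrow0$, and exceeds $k\pi-\pi/2$ at $\omega=2\pi k/R$.
Hence $\omega_k\le2\pi k/R$, and Hadamard's factorization gives
\[
   U(\sigma)=z\prod_k\Bigl(1+\frac{\sigma^2}{\omega_k^2}\Bigr)\ge z\,\frac{\sinh(R\sigma/2)}{R\sigma/2}
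   \ge\frac z{R\sigma}\,e^{R\sigma/2}\bigl(1-e^{-H\sigma}\bigr).
\]
On the other hand, \eqref{J} and \eqref{HB} give
$U(\sigma)\le\frac\sigma2\coth^2(\tau\sigma/2)\,e^{R\sigma/2}(1+e^{-H\sigma})$.
Comparing the two bounds and letting $z\uparrow2$ proves \eqref{symlower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:react}]
Necessity in (a) is Lemma \ref{lem:dual}. If $\tau\le\tau_n$, then $G(s):=(\tau/\tau_n)\Gamma_n(\tau s)$
comes from a rule with memory $(n-1)\tau$, and $\Re G\ge-1/2$ by Lemma \ref{lem:extremal}.
By \eqref{DeltaG} and Lemma \ref{lem:roots}(ii), this rule is universal.
Every rule is a rule with memory $(n-1)\tau$ for some $n$, which gives the second assertion of (a).

Part (b) follows from Lemmas \ref{lem:lower} and \ref{lem:upperR}.
The lower bound does not depend on the level, because $p=1$ for every rule.

The existence statement in (c) follows from (a) if $\tau<1$, and from Lemma \ref{lem:symupper} otherwise.
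That lemma also gives the asymptotic upper bound.
Taking $\sigma:=\tau^{-3/2}$ and $H:=\tau^{7/4}$ in \eqref{symlower} gives $M\ge(1-o(1))\,\tau^2$.
\end{proof}

\begin{remark}
We have not determined the growth of $M_N$ for reaction delay at the critical value $\tau=1$,
and we do not claim that the memory $2\tau$ in Theorem \ref{thm:prop}(d) is minimal.
Our lower bounds concern rules of the form \eqref{rule}.
They do not cover forecasts that are nonlinear, differ between agents, or use knowledge of the weights.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bode} H.~W. Bode: \emph{Network Analysis and Feedback Amplifier Design.} Van Nostrand, 1945.

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti: \emph{Consensus and flocking with transmission and reaction delays.} arXiv:2604.18848 (2026).

\bibitem{DD} N. Dmitriev and E. Dynkin: \emph{On characteristic roots of stochastic matrices.} Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946), 167--184.

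\bibitem{DKKS} D. Dmitrishin, A. Khamitova, A. Korenovskyi and A. Stokolos: \emph{Fej\'er and Suffridge polynomials in the delayed feedback control theory.} arXiv:1408.0163 (2014).

\bibitem{Garnett} J.~B. Garnett: \emph{Bounded Analytic Functions.} Academic Press, 1981.

\bibitem{Has} J. Haskovec: \emph{Asymptotic behavior of the linear consensus model with delay and anticipation.} arXiv:2105.14611 (2021).

\bibitem{Has2} J. Haskovec: \emph{Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay.} arXiv:2010.14071 (2020).

\bibitem{IA} D. Irofti and F.~M. Atay: \emph{On the delay margin for consensus in directed networks of anticipatory agents.} IFAC-PapersOnLine 49 (2016).

\bibitem{KT} P.~P. Khargonekar and A. Tannenbaum: \emph{Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty.} IEEE Trans. Automat. Control 30 (1985), 1005--1013.

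\bibitem{Levin} B.~Ya. Levin: \emph{Lectures on Entire Functions.} American Mathematical Society, 1996.

\bibitem{Ma} D. Ma, J. Chen, R. Lu, J. Chen and T. Chai: \emph{Delay consensus margin of first-order multiagent systems with undirected graphs and PD protocols.} IEEE Trans. Automat. Control 66 (2021).

\bibitem{OSM} R. Olfati-Saber and R.~M. Murray: \emph{Consensus problems in networks of agents with switching topology and time-delays.} IEEE Trans. Automat. Control 49 (2004), 1520--1533.

\bibitem{OCR} B.~N. Oreshkin, M.~J. Coates and M.~G. Rabbat: \emph{Optimization and analysis of distributed averaging with short node memory.} arXiv:0903.3537 (2009).

\bibitem{QQC} T. Qi, L. Qiu and J. Chen: \emph{MAS consensus and delay limits under delayed output feedback.} IEEE Trans. Automat. Control 62 (2017), 4660--4666.

\bibitem{Sarlette} A. Sarlette: \emph{Adding a single state memory optimally accelerates symmetric linear maps.} arXiv:1412.0402 (2014).

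\bibitem{Wang} X. Wang, A. Saberi, A.~A. Stoorvogel, H.~F. Grip and T. Yang: \emph{Consensus in the network with uniform constant communication delay.} Proc. IEEE Conference on Decision and Control, 2012.

\end{thebibliography}

\end{document}
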